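# Unconditional Statistical-Computational Tradeoffs in Sparse Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Gaussian single index model with an $s$-sparse index in dimension $d$. Efficient algorithms are believed to need about $s^k$ samples, where $k$ is the generative exponent of the link. We prove this tradeoff, without an oracle or a hardness conjecture, as a lower bound on the size of *smooth circuits*. These circuits have arbitrary depth, unrestricted weighted sums and logarithmic word length, and their intermediate values have negligible interactions among more than $d^{o(1)}$ covariates. They include $\mathsf{AC}^0$ and bounded-depth neural networks with normalized smooth activations. For every fixed link and $s\le d^{1/2-\delta}$, the sample complexity at size $d^\mu$ is of order $s^k\log d/\mu^{k-1}$. For $s=d^{o(1)}$ we determine the optimal size exponent up to an additive constant. For example, noiseless sparse phase retrieval with $\tau s^2\log d$ samples has detection complexity $d^{1/(2\tau)+O(1)}$.

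## 1 Introduction

In a single index model, the response $Y$ depends on a covariate $x\in\mathbb R^d$ only through $x^\top\beta^*$. When $\beta^*$ is $s$-sparse and $Y$ is correlated with the index, the Lasso succeeds with $O(s\log d)$ samples [17]. For symmetric links, such as those of phase retrieval, that many samples still suffice statistically. Yet the known efficient methods use order $s^2\log d$, and Cai, Li and Ma [7] conjectured that the gap is unavoidable.

Wang, Yang and Wang [23] interpolated between the two kinds of link and found a phase transition in the gap. Their lower bound concerns algorithms that never see the data and instead query an adversarial statistical oracle. Later evidence bounds the degree of polynomials, or assumes that another problem is hard. None of it proves that a computation on the sample itself must be long.

This leaves two questions. (i) Can the gap be proved as a bound on the number of operations, in a model that can form sums over all samples and all covariates? (ii) How much computation does each missing sample cost, and how does the link set that price?

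We answer both for smooth circuits. The second answer has a simple form. Suppose that $t$ coordinates of the support carry $I_t\log d$ nats of information about the responses. Then about $d^{t-I_t}$ irrelevant $t$-tuples look as good as a relevant one. For $s=d^{o(1)}$, the optimal circuit size is essentially the maximum of this count over $t$.

**Main Contribution.** We prove a lower bound for every link throughout the sparsity range of [23], with tight dependence on $\log d$ and on the size exponent. For subpolynomial sparsity we identify the exponent and give a matching algorithm. The main tool is a truncated evaluation of the circuit that discards high-order interactions among the relevant covariates. It is exactly linear and nearly commutes with products and smooth functions. A small circuit therefore cannot tell it apart from rounding error.

**Related Work.** The generative exponent and the series $\Phi$ below are due to Damian et al. [9]. Chen et al. [8] prove a statistical query bound of order $s^k$ and match it up to logarithms. Arpino and Venkataramanan [2] prove low-degree bounds for mixed regression. Reductions from planted clique variants appear in [6, 16]. The passage from degree to running time is conjectural [13]. Our circuits are allowed enough degree to solve the problem, and we bound their size. Tradeoffs between time and sample size in sparse PCA appear in [10], and barriers resembling our exponent govern local Markov chains [4, 5].

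Bounded-depth Boolean lower bounds are known for subgraph problems [14, 21], for estimation problems with sharp thresholds [12], and for planted $k$-XOR [3]. Those circuits cannot compute an empirical mean, a limitation discussed in [12]. Our argument develops Rossman's idea [21] of locating the obstruction at planted pieces of intermediate size. Approximating gate by gate goes back to Razborov [18], and truncating expansions gate by gate to Strassen [22]. Our upper bound adapts the list-building circuits of [1, 20].

## 2 Background

We describe the testing problem and then the model of computation. All limits are as $d\to\infty$, and we assume $s\to\infty$ throughout.

### 2.1 Statistical Model

We observe $n$ independent copies of $(Y,x)$, where
$$x\sim N(0,I_d),\qquad Z=x^\top\beta^*,\qquad Y\sim\mathsf P(\cdot\mid Z). \tag{2.1}$$
Here $\|\beta^*\|_2=1$ and $\|\beta^*\|_0\le s$. The *link* $\mathsf P$ is any Markov kernel on $\mathbb R$. It may depend on $d$, and the algorithm may know it. We write $y\in\mathbb R^n$ for the responses and $X$ for the design, with columns $X_1,\dots,X_d\in\mathbb R^n$.

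We test the law $\mathbb P_{\beta^*}$ of these data against $\mathbb P_0$, under which $y$ and $X$ keep their marginals and are independent.

**Definition 2.1** (Associations of all orders [9]). With $h_k$ the orthonormal Hermite polynomials, let
$$\zeta_k(Y)=\mathbb E[h_k(Z)\mid Y],\qquad \lambda_k^2=\mathbb E\,\zeta_k(Y)^2\le 1,\qquad \Phi(m)=\sum_{k\ge1}\lambda_k^2m^k .$$
The *generative exponent* is the least $k\ge1$ with $\lambda_k>0$.

Up to normalization, $\lambda_1$ and $\lambda_2$ are the Stein associations of [23], optimized over transformations of $Y$.

### 2.2 Circuit Computational Model

Let $\Xi$ be an independent random seed. All terms $o(1)$ and $\omega(1)$ below are uniform over the gates of a circuit.

**Definition 2.2** (Circuit). A circuit is a finite list of real functions of $(y,\Xi,X)$, called gates. Each gate is one of the following:

1. a *feature*, that is, any measurable function of $(y,\Xi)$ and a fixed set of at most $w=d^{o(1)}$ columns;
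2. an *affine combination* of any number of earlier gates, with coefficients that may depend on $(y,\Xi)$;
3. a *product* of two earlier gates;
4. an *activation* $\sigma(g)$ of an earlier gate, where $|\sigma(0)|\le d^{o(1)}$ and $\|\sigma^{(j)}\|_\infty\le d^{o(1)}$ for each fixed $j\ge1$.

The *size* is the number of gates that are not affine.

Admissible activations include tanh and softplus, as well as ReLU or soft thresholding mollified at scale $d^{-o(1)}$.

Write $g\preceq M$ if $\|g\|_{L^r(\mathbb P_0)}\le Md^{o(1)}$ for each fixed $r$. Given $(y,\Xi)$, the columns are independent under $\mathbb P_0$, so $g$ has a Hoeffding decomposition $g=\sum_{R\subseteq[d]}g_R$. Put $g^{>K}=\sum_{|R|>K}g_R$. We call $g$ *smooth* if
$$\|g^{>K}\|_{L^2(\mathbb P_0)}\le d^{-\omega(1)}\quad\text{for some }K=d^{o(1)} .$$

**Definition 2.3** (Smooth circuits). For constants $\mu,b>0$, the class $\mathcal C(\mu,b)$ consists of circuits of size at most $d^\mu$, of any depth, such that:

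- every gate $g$ is smooth and satisfies $g\preceq d^b$;
- the input $g$ of every activation satisfies $g\preceq1$;
- the output $\hat\theta$, a vector of at most $d$ gates, satisfies $\mathbb E_0\|\hat\theta\|_2^2\le d^{o(1)}$.

An *execution* on a data set assigns a value to each gate. Features and affine combinations are evaluated exactly. Each product or activation may incur an additive rounding error of at most $d^{-b}$. Integer-valued gates must receive integers.

Thus $b\log d$ plays the role of the word length. The three conditions refer only to the null distribution.

A *test* has a scalar output and rejects with probability $\phi$, the executed output clipped to $[0,1]$. Its risk is
$$\bar R_n=\mathbb E_0\big[\sup\phi\big]+\sup_{\beta^*}\mathbb E_{\beta^*}\big[\sup(1-\phi)\big],$$
where the inner suprema are over executions. A test is *powerless* if $\liminf\bar R_n\ge1$ and *powerful* if $\bar R_n\to0$.

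If rounding changes the output by $o(1)$ with high probability, then $\bar R_n$ is the ordinary risk up to $o(1)$. A Boolean circuit, written with products and negations, has only its exact execution.

A *normalized network* is a circuit of bounded depth with $d^{O(1)}$ gates, whose features and affine coefficients are bounded by $d^{O(1)}$, and which meets the last two conditions of Definition 2.3.

**Proposition 2.4.**

(a) Suppose that, for each $(y,\Xi)$, a gate can be computed from $\{0,1\}$-valued features by an unbounded fan-in AND/OR/NOT circuit of depth $D\ge1$ and size $2^w$. If $D\log(w\log d)=o(\log d)$, the gate is smooth.

(b) Every square-integrable polynomial of degree $d^{o(1)}$ in the features is smooth.

(c) A normalized network belongs to $\mathcal C(\mu,b)$ for all large enough $\mu$ and $b$. For large $b$, the output of every execution is within $o(1)$ of the exact output.

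*Proof.* The proof is in §B.4. ∎

Part (a) covers polynomial-size Boolean circuits of depth $o(\log d/\log\log d)$ on any encoding of the entries: replace each AND or OR by a chain of binary gates. Part (b) covers $d^{o(1)}$ steps of the power method on any matrix of features, scaled to stay in range.

The model does not contain all polynomial-time algorithms. Without smoothness it would contain every Boolean circuit. Some restriction is also necessary in a theorem that covers noiseless links, since lattice methods recover discrete signals from very few exact measurements [11].

## 3 Main Results

We state the lower bounds, apply them to the model of [23], and then turn to estimation. The matching upper bounds are in §A.

### 3.1 Lower Bounds

The first theorem places no condition on the link.

**Theorem 3.1.** Fix $\mu,b,\delta>0$. Let $s\le d^{1/2-\delta}$ and $T=\lceil(2\mu+6b)/\delta\rceil$. If
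$$n\,\Phi(2T/s)\le 2\delta T\log d, \tag{3.1}$$
then every test in $\mathcal C(\mu,b)$ is powerless.

*Proof.* The proof is in §B.2. ∎

Consider a fixed link with generative exponent $k$, and let $\mu\ge\max\{2,b\}$. Theorems 3.1 and A.1(i) show that the sample complexity of $\mathcal C(\mu,b)$ is
$$n\asymp\frac{s^k\log d}{\lambda_k^2\,\mu^{k-1}},$$
with constants depending only on $k$ and $\delta$. Combining Theorem 3.1 with Proposition 2.4 gives a statement in which rounding plays no part.

**Corollary 3.2.** Fix a link with generative exponent $k$. If $s\le d^{1/2-\delta}$ and $n=o(s^k\log d)$, then every normalized network, evaluated in exact arithmetic, is powerless. So is every polynomial-size Boolean circuit of depth $o(\log d/\log\log d)$.

To identify the exponent, we assume that for some constant $C_0$,
$$n\le s^{C_0}\log d,\qquad\text{and}\qquad I_t=\lim\frac{n\Phi(t/s)}{2\log d}\in[0,\infty]\ \text{ exists for each }t\in\{0,1,2,\dots\}. \tag{3.2}$$
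The limits always exist along a subsequence. Define
$$F(t)=t-I_t,\qquad \kappa=\sup_{t\in\{0,1,2,\dots\}}F(t).$$

**Theorem 3.3.** Assume (3.2) and $s=d^{o(1)}$. If $\mu+6b<\kappa$, then every test in $\mathcal C(\mu,b)$ is powerless.

*Proof.* The proof is in §B.3. ∎

If $F$ takes a negative value, Theorem A.1(ii) gives a powerful Boolean test for every $\mu>\kappa+1$. The optimal exponent therefore lies in $[\kappa-6b,\kappa+1]$. Unlimited depth, free sums and activations improve on that Boolean test by at most an additive $1+6b$ in the exponent.

For a fixed link with generative exponent $k\ge2$ and $n=\tau s^k\log d$, we have $F(t)=t-\tau\lambda_k^2t^k/2$. Hence $\kappa$ is within one of
$$\Big(1-\frac1k\Big)\Big(\frac{2}{k\lambda_k^2\tau}\Big)^{1/(k-1)} .$$
For the phase retrieval model of [7] this equals $1/(2\lambda_2^2\tau)$. Without noise, $\lambda_2=1$.

### 3.2 Phase Transition

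The hard instance of [23] is $Y=\varsigma\sqrt\gamma\,Z+e$, where $e\sim N(0,1)$ and $\varsigma$ is an independent sign with mean $\alpha$. Put $\rho=\gamma/(1+\gamma)$. Gaussian conditioning gives $\zeta_k(Y)=\mathbb E[\varsigma^k]\rho^{k/2}h_k(Y/\sqrt{1+\gamma})$, so
$$\Phi(m)=\frac{\alpha^2\rho m+\rho^2m^2}{1-\rho^2m^2}.$$
For $s\le d^{1/2-\delta}$ and $n\le s^{C_0}\log d$, the separation rate of polynomial-size smooth circuits is thus
$$\rho\asymp\sqrt{\frac{s^2\log d}{n}}\ \wedge\ \frac{s\log d}{\alpha^2n},$$
with no logarithmic slack.

For $s=d^{o(1)}$, define
$$r_1=\lim\frac{n\alpha^2\rho}{2s\log d},\qquad r_2=\lim\frac{n\rho^2}{2s^2\log d}.$$
Then $F(t)=(1-r_1)t-r_2t^2$, and there are three regimes.

1. If $r_1<1$ and $r_2=0$, every polynomial-size smooth circuit is powerless.
2. If $r_1<1$ and $0<r_2<\infty$, the optimal exponent is within $1+6b$ of
$$\frac{(1-r_1)^2}{4r_2}.$$
3. If $r_1>1$, size $d^{1+\varepsilon}$ suffices for every $\varepsilon>0$.

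The second regime is invisible at the level of rates. A first-order association that is too weak to be used alone still multiplies the exponent by $(1-r_1)^2$.

### 3.3 Implication for Parameter Estimation

**Theorem 3.4.** Assume the hypotheses of Theorem 3.1 or of Theorem 3.3. Let $\beta^*=s^{-1/2}\mathbf 1_{\mathcal S}$ for a uniformly random $s$-subset $\mathcal S$. For every circuit in $\mathcal C(\mu,b)$ with output in $\mathbb R^d$, with probability $1-o(1)$ some execution returns $\tilde\beta$ with
$$|\langle\tilde\beta,\beta^*\rangle|=o(1),\qquad\text{and hence}\qquad \min_\pm\|\tilde\beta\pm\beta^*\|_2\ge1-o(1).$$

*Proof.* The proof is in §B.1, and is completed by §B.2 and §B.3. ∎

In the setting of Corollary 3.2, the conclusion holds for the exact output.

## A Upper Bounds

The tests in this section know the link, and they work uniformly over all $s$-sparse unit vectors.

Fix an integer $t\ge1$ and an integer $k_0>C_0$, and put $m=t/s$. Let $\psi$ be the function
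$$q(y,v)=\sum_{k=1}^{k_0}m^{k/2}\zeta_k(y)h_k(v)$$
clipped to $[-s^{-1/4},s^{-1/4}]$. Let $\mathcal N$ be an $m$-net of the unit ball of $\mathbb R^t$ with $|\mathcal N|\le(3s)^t$. Let $\xi_1,\dots,\xi_n$ be independent standard normals taken from the seed. For a tuple $J$ of $t$ distinct indices, define the score
$$\Psi_t(J)=\max_{u\in\mathcal N}\sum_{i=1}^n\psi\Big(y_i,\ u^\top x_{i,J}+\sqrt{1-\|u\|_2^2}\,\xi_i\Big).$$
The first test below scans all tuples. The second grows tuples one index at a time and drops those with low scores.

**Theorem A.1.** Let $n\le s^{C_0}\log d$.

(i) If $s\le\sqrt d$ and $n\Phi(t/s)\ge4t\log d$ for a fixed $t\ge1$, then $\mathcal C(\mu,b)$ contains a powerful test for all $\mu>t$ and $b>0$.

(ii) If $s=d^{o(1)}$, (3.2) holds, and $F(T)<0$ for some $T$, then $\mathcal C(\mu,b)$ contains a powerful test for all $\mu>\kappa+1$ and $b>0$.

Both tests are Boolean circuits.

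*Proof.* The proof is in §B.5. ∎

## B Proof of Main Results

### B.1 Truncated Evaluation

Extend $\mathbb P_0$ by an independent copy $X'$ of $X$. Let $X^B$ be $X$ with the columns in $B$ replaced by those of $X'$. Suppressing $(y,\Xi)$, define
$$\partial_Ag=\sum_{B\subseteq A}(-1)^{|A\setminus B|}g(X^B),\qquad \Gamma_t(g)=\Big(\sum_{|A|=t}(\partial_Ag)^2\Big)^{1/2}.$$
Identify $B$ with its indicator $z\in\{0,1\}^d$. The $\partial_Ag$ are the coefficients of the multilinear polynomial $z\mapsto g(X^z)$. Therefore
$$g(X^B)=\sum_{A\subseteq B}\partial_Ag,\qquad \partial_U(fg)=\sum_{A\cup B=U}\partial_Af\,\partial_Bg. \tag{B.1}$$
The term $\partial_Ag_R$ vanishes unless $A\subseteq R$. The functions $g_R(X^B)$ with $B\subseteq A\subseteq R$ are orthogonal for fixed $A$. Hence
$$\mathbb E_0\Gamma_t(g)^2=2^t\sum_R\binom{|R|}{t}\mathbb E_0g_R^2. \tag{B.2}$$

**Lemma B.1.** (i) If there is a constant $C$ such that, for every fixed $t\ge1$, $\mathbb E_0\Gamma_t(g)^2\le d^C$ for large $d$, then $g$ is smooth.

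(ii) If $g$ is smooth and $g\preceq M$ with $1\le M\le d^{O(1)}$, then $\Gamma_t(g)\preceq M$ for every fixed $t$.

*Proof.* The proof is in §C.1. ∎

**Lemma B.2.** Fix $T$. For $1\le|U|\le T$, let $W_U(g)=\sum_{\mathcal F}\prod_{A\in\mathcal F}|\partial_Ag|$, summed over families $\mathcal F$ of nonempty sets with union $U$. For every $\chi\in C^\infty(\mathbb R)$,
$$|\partial_U\chi(g)|\le W_U(g)\max_{1\le j<2^T}\|\chi^{(j)}\|_\infty .$$
If $g$ is smooth and $g\preceq1$, then $\sum_UW_U(g)^2\preceq1$.

*Proof.* The proof is in §C.2. ∎

**The coupling.** Define a law $\mathbb P$ as follows. Draw $(y,\Xi,X)$ from $\mathbb P_0$, and independently a uniform $s$-subset $\mathcal S$. Put $\beta^*=s^{-1/2}\mathbf 1_{\mathcal S}$. Draw $X'$ from the conditional law of the design given $y$ under $\mathbb P_{\beta^*}$. Then $(y,X^{\mathcal S})$ has law $\mathbb P_{\beta^*}$ given $\mathcal S$.

Let $M_m$ be the density of two standard normals with correlation $\sqrt m$, relative to two independent ones. Put $\ell_m(y,v)=\mathbb E[M_m(Z,v)\mid Y=y]$. Given $\mathcal S\supseteq U$, the law of $(y,\Xi,X,X'_U)$ has density
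$$L_U=\prod_{i=1}^n\ell_{|U|/s}\Big(y_i,\ |U|^{-1/2}\sum_{j\in U}X'_{ij}\Big)$$
relative to $\mathbb P_0$, with $L_\varnothing=1$. Mehler's formula $M_m(z,v)=\sum_km^{k/2}h_k(z)h_k(v)$ gives
$$\mathbb E_0(\ell_m-1)^2=\Phi(m),\qquad \mathbb E_0L_U^2\le e^{n\Phi(|U|/s)}. \tag{B.3}$$
Also $\mathbb P(U\subseteq\mathcal S)\le(s/d)^{|U|}$.

**The execution.** For a fixed integer $T\ge1$, define
$$\mathcal E[g]=\sum_{A\subseteq\mathcal S,\ |A|\le T}\partial_Ag .$$
Under the hypotheses of either lower bound, we will prove the following for a suitable $T$.

> **(★)** With probability $1-o(1)$, the values $\mathcal E[g]$ form an execution on $(y,X^{\mathcal S})$, and $\|\mathcal E[\hat\theta]-\hat\theta(X)\|_2=o(1)$.

This implies all three theorems. For a test, use the exact execution under the null and the execution $\mathcal E$ under the alternative. The two rejection probabilities differ by $o(1)$, so $\bar R_n\ge1-o(1)$.

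For an estimator, $\hat\theta(X)$ is independent of $\beta^*$, and $\mathbb E\beta^*\beta^{*\top}$ has operator norm $s/d$. Thus $\mathbb E\langle\hat\theta(X),\beta^*\rangle^2\le sd^{-1+o(1)}\to0$, which with (★) proves Theorem 3.4.

We now examine each type of gate. The map $\mathcal E$ respects affine combinations and sends integer-valued gates to integers. By (B.1), it evaluates a feature correctly unless more than $T$ of the feature's columns lie in $\mathcal S$. That event has probability at most
$$(ws/d)^{T+1}. \tag{B.4}$$

Call $(A,B)$ a *crossing pair* if $|A|,|B|\le T<|A\cup B|$. Both sets are then nonempty. By (B.1),
$$\mathcal E[f]\,\mathcal E[g]-\mathcal E[fg]=\sum_{\text{crossing }A,B\subseteq\mathcal S}\partial_Af\,\partial_Bg. \tag{B.5}$$

For an activation and any $a\in\mathbb R$, write
$$\sigma(v)-\sigma(a)=(v-a)\chi_a(v),\qquad \chi_a(v)=\int_0^1\sigma'\big(a+r(v-a)\big)\,dr .$$
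Then $\|\chi_a^{(j)}\|_\infty\le\|\sigma^{(j+1)}\|_\infty$ for all $a$. Identity (B.5) holds for every realization of $(y,\Xi,X,X',\mathcal S)$. We may therefore apply it to $g-a$ and $\chi_a(g)$ with the number $a=\mathcal E[g]$. Since $\mathcal E[g-a]=0$, Lemma B.2 gives
$$\big|\mathcal E[\sigma(g)]-\sigma(\mathcal E[g])\big|\le d^{o(1)}\sum_{\text{crossing }A,B\subseteq\mathcal S}|\partial_Ag|\,W_B(g).$$

Call a nonnegative array $H=(H_A)$ *local* if each $H_A$ is a function of $(y,\Xi,X,X'_A)$, and put $|H|=(\sum_AH_A^2)^{1/2}$. By Lemmas B.1 and B.2, the error at any product or activation is at most
$$\Delta=\sum_{\text{crossing }A,B\subseteq\mathcal S}H_AH'_B,\qquad\text{with }H,H'\text{ local and }|H|,|H'|\preceq d^b. \tag{B.6}$$
Finally, (B.2), smoothness and the condition on the output give
$$\mathbb E_0\sum_{|A|=t}\|\partial_A\hat\theta\|_2^2\le 2^t\big(K^t\,\mathbb E_0\|\hat\theta\|_2^2+d^{t+1}d^{-\omega(1)}\big)\le d^{o(1)}. \tag{B.7}$$

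### B.2 Proof of Theorem 3.1

The ratio $\Phi(m)/m$ is nondecreasing, so (3.1) gives $n\Phi(u/s)\le\delta u\log d$ for $1\le u\le2T$. Let $V$ be a local array on sets of size $u$. By Cauchy–Schwarz and (B.3),
$$\mathbb E\sum_{U\subseteq\mathcal S}V_U\le\Big(\frac sd\Big)^u\sum_U\mathbb E_0[L_UV_U]\le\Big(\frac{s^2}d\Big)^{u/2}e^{n\Phi(u/s)/2}\big(\mathbb E_0|V|^2\big)^{1/2}\le d^{-\delta u/2}\big(\mathbb E_0|V|^2\big)^{1/2}. \tag{B.8}$$

For $T<u\le2T$, let $V_U$ be the sum of $H_AH'_B$ over crossing pairs with union $U$. There are at most $3^u$ such pairs, so $|V|^2\le3^u|H|^2|H'|^2$. By (B.6), (B.8) and Markov's inequality,
$$\mathbb P(\Delta>d^{-b})\le d^{3b-\delta(T+1)/2+o(1)}\le d^{-\mu-\delta/2+o(1)} .$$
The quantity (B.4) is at most $d^{-(T+1)/2}$, so it obeys the same bound. A union bound over the $d^\mu$ non-affine gates shows that $\mathcal E$ is an execution with probability $1-o(1)$.

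Next take $V_U=\|\partial_U\hat\theta\|_2$ for $1\le u\le T$. Then (B.7) and (B.8) give $\mathbb E\|\mathcal E[\hat\theta]-\hat\theta(X)\|_2\le d^{-\delta/2+o(1)}$. This proves (★). ∎

### B.3 Proof of Theorem 3.3

The preceding proof pays for all the information in $A\cup B$. To get the exponent, we pay only for the information in $A$ and $B$ separately. We need two lemmas.

**Lemma B.3.** Let $m=O(1/s)$. For fixed $r\ge1$, $a\in\mathbb R$ and $C>0$, under $\mathbb P_0$ and uniformly over links,
$$\|\ell_m-1\|_r=O(s^{-1/2}),\qquad\|1/\ell_m\|_r=O(1),$$
$$\mathbb E_0\ell_m^{1+a}=1+\Big(\frac{a(1+a)}2+o(1)\Big)\Phi(m)+O(s^{-C}).$$

*Proof.* The proof is in §C.3. ∎

**Lemma B.4** (Decoupling). Let $n\le s^{C_0}\log d$, fix $p\in(1,2]$, and let $A,B$ have bounded size. Let $f$ and $f'$ be nonnegative functions of $(y,\Xi,X,X'_A)$ and $(y,\Xi,X,X'_B)$, respectively. Then, uniformly in $f$ and $f'$,
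$$\mathbb E_0[L_{A\cup B}\,ff']\le d^{o(1)}\Big(\mathbb E_0\Big[\frac{L_AL_B}{L_{A\cap B}}(ff')^p\Big]\Big)^{1/p}.$$

*Proof.* The proof is in §C.4. ∎

Let $T$ be the least integer with $F(T)>\mu+6b$. Since $\Phi$ is convex, $F$ is concave. As $F(T)>F(T-1)$, it is increasing on $\{0,\dots,T\}$, and $F(0)=0$. Choose $p\in(1,2]$ and $0<\varepsilon<F(1)$ such that
$$(F(T)-6b-3\varepsilon)/p>\mu. \tag{B.9}$$

**Typical likelihoods.** Let $\mathcal G$ be the event that $|\log_dL_A-I_{|A|}|\le\varepsilon$ for all $A\subseteq\mathcal S$ with $|A|\le T$. For $|A|=t\le T$, Lemma B.3 with $C>C_0$ gives
$$\mathbb E[L_A^{\pm a}\mid A\subseteq\mathcal S]\le d^{(\pm a+a^2)I_t+o(1)} .$$
Take $a=\varepsilon/(2T)$ and use $I_t\le T$. By Markov's inequality, each such $A$ violates the condition with probability at most $d^{-\varepsilon^2/(4T)+o(1)}$. There are only $d^{o(1)}$ such subsets of $\mathcal S$, so $\mathbb P(\mathcal G)\to1$.

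**One gate.** Consider crossing pairs with $|A|=a_1$, $|B|=a_2$ and $|A\cap B|=a_0$. Put $u=a_1+a_2-a_0>T$. We have $a_0+T-a_1<a_2\le T$ and $a_0\le a_1$. Monotonicity and then concavity give
$$F(a_2)-F(a_0)\ge F(a_0+T-a_1)-F(a_0)\ge F(T)-F(a_1). \tag{B.10}$$
Apply Lemma B.4 with
$$f=H_A^{2/p}\,\mathbb 1\{L_A\le d^{I_{a_1}+\varepsilon}\},\qquad f'=(H'_B)^{2/p}\,\mathbb 1\{L_B\le d^{I_{a_2}+\varepsilon},\ L_{A\cap B}\ge d^{I_{a_0}-\varepsilon}\}.$$
There are at most $d^u$ pairs of this type, and each lies in $\mathcal S$ with probability at most $d^{-u+o(1)}$. Summing over them,
$$\begin{aligned}
\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{A,B\subseteq\mathcal S}(H_AH'_B)^{2/p}\Big]
&\le d^{-u+o(1)}\sum_{A,B}\Big(d^{I_{a_1}+I_{a_2}-I_{a_0}+3\varepsilon}\,\mathbb E_0(H_AH'_B)^2\Big)^{1/p}\\
&\le d^{o(1)}\Big(d^{-F(a_1)-F(a_2)+F(a_0)+3\varepsilon}\,\mathbb E_0|H|^2|H'|^2\Big)^{1/p}\\
&\le d^{(4b+3\varepsilon-F(T))/p+o(1)} .
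\end{aligned}$$
The second line uses Hölder's inequality for the sum. The third uses (B.6) and (B.10).

The sum $\Delta$ has $d^{o(1)}$ terms. If $\Delta>d^{-b}$, one of them exceeds $d^{-b-o(1)}$. Markov's inequality and (B.9) now give
$$\mathbb P(\mathcal G,\ \Delta>d^{-b})\le d^{(6b+3\varepsilon-F(T))/p+o(1)}=o(d^{-\mu}).$$
The quantity (B.4) is also $o(d^{-\mu})$, because $\mu<F(T)\le T$. A union bound over the gates shows that $\mathcal E$ is an execution with probability $1-o(1)$.

**The output.** For $1\le t\le T$, (B.7) gives
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{A\subseteq\mathcal S,\,|A|=t}\|\partial_A\hat\theta\|_2^2\Big]\le (s/d)^t\,d^{I_t+\varepsilon+o(1)}\le d^{-F(1)+\varepsilon+o(1)} .$$
There are $d^{o(1)}$ terms, so Cauchy–Schwarz shows that $\|\mathcal E[\hat\theta]-\hat\theta(X)\|_2\to0$ in probability. This proves (★). ∎

### B.4 Proof of Proposition 2.4

For $G:\{0,1\}^d\to\mathbb R$, put $\partial_AG(z)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}G(z\oplus\mathbf 1_B)$, and define $\Gamma_t(G)(z)$ accordingly. Swapping columns between $X$ and $X'$ preserves $\mathbb P_0$. So for $G(z)=g(X^z)$ and uniform $z$,
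$$\Gamma_t(G)(z)\ \text{ has the same law as }\ \Gamma_t(g). \tag{B.11}$$

(a) Fix $(y,\Xi,X,X')$. Each feature depends on at most $w$ bits of $z$, so $G$ has a circuit of depth $D+2$ and size $2^{O(w)}$. By [15], a circuit of depth $D'$ and size $S$ has Fourier weight at most $2S\cdot2^{-K^{1/D'}/20}$ above degree $K$.

Take $K=(C(w+\log^2d))^{D+2}=d^{o(1)}$ with $C$ large. The weight above $K$ is then $d^{-\omega(1)}$, and
$$\mathbb E_z\Gamma_t(G)(z)^2=4^t\sum_R\binom{|R|}t\hat G(R)^2\le d^{o(1)} .$$
Now apply (B.11) and Lemma B.1(i).

(b) Each monomial depends on $d^{o(1)}$ columns, so $\partial_Ag=0$ once $|A|$ exceeds some $K=d^{o(1)}$. By (B.2), $g^{>K}=0$.

(c) By induction on depth, all gates are bounded by $d^C$ for a constant $C$. We prove smoothness by a second induction.

Features are smooth. So are affine combinations of polynomially many smooth gates with polynomially bounded coefficients. For a product of smooth gates, (B.1) and Lemma B.1(ii) give $\Gamma_t(fg)\preceq d^{2C}$ for every fixed $t$. For an activation, Lemma B.2 gives $\Gamma_t(\sigma(g))\preceq1$. In both cases Lemma B.1(i) applies.

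Finally, each layer multiplies an error of size at most one by at most $d^{O(1)}$, and adds at most $d^{-b}$. The depth is bounded, so the output error is $o(1)$ for large $b$. ∎

### B.5 Proof of Theorem A.1

**Lemma B.5.** Let $n\le s^{C_0}\log d$ and $n\Phi(t/s)=(2I+o(1))\log d$ with $I<\infty$. Fix $\varepsilon>0$. For every tuple $J$,
$$\mathbb P_0\big(\Psi_t(J)\ge(2I-2\varepsilon)\log d\big)\le(3s)^td^{-I+2\varepsilon+o(1)} .$$
Let $J_t$ list the $t$ largest coordinates of $\beta^*$ in order of magnitude. Then, uniformly in $\beta^*$,
$$\mathbb P_{\beta^*}\big(\Psi_t(J_t)\ge(2I-\varepsilon)\log d\big)\to1 .$$

*Proof.* The proof is in §C.5. ∎

(i) Discard samples so that $I=2t$, and take $\varepsilon=1/8$. Reject if some $J$ has $\Psi_t(J)\ge(2I-\varepsilon)\log d$. This is an OR of at most $d^t$ features, and it is smooth by Proposition 2.4(a). By Lemma B.5, the type-II error vanishes and the type-I error is at most $d^{-t/2+1/4+o(1)}$.

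(ii) Here $n=d^{o(1)}$. By discarding samples when computing $\Psi_t$, we may replace $I_t$ by $\min\{I_t,2t\}$. This preserves $\kappa$ and the inequality $F(T)<0$. Choose $\varepsilon>0$ with $F(T)+2\varepsilon<0$ and $\kappa+1+5\varepsilon<\mu$.

**Precision.** With probability $1-o(1)$ under either hypothesis, all $X_{ij}$, $\xi_i$ and $\zeta_k(y_i)$ with $k\le k_0$ are at most $d$ in magnitude. Their $O(\log d)$-bit roundings are our features. On this event, $d^{o(1)}$ Boolean gates compute a score to within one from $d^{o(1)}$ of these bits. We work on this event.

**Construction.** Each level $t=0,\dots,T$ has $M=\lceil d^{\kappa+5\varepsilon}\rceil$ registers. A register is either vacant or holds a $t$-tuple together with its rounded columns. At level zero, one register holds the empty tuple and the rest are vacant.

At level $t\ge1$, form the $Md$ candidates obtained by appending an index to a register of level $t-1$. A candidate *passes* if the register is occupied, the index is new, and the computed score is at least $(2I_t-3\varepsilon/2)\log d$.

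Permute the candidates uniformly at random, using the seed and affine gates. Split them into $M$ blocks of size $d$. Each register of level $t$ keeps the first passing candidate in its block. The test rejects in either of two cases:

- some candidate passes at level $T$;
- at some level $1\le t<T$, one of the first $\lceil d^{2\varepsilon}\rceil$ registers is occupied.

Selection takes $O(d)$ binary gates per stored bit, by prefix ORs. The size is therefore $Md^{1+o(1)}\le d^\mu$. For fixed $(y,\Xi)$, every gate can be computed from the features in depth $O(T)$ and size $2^{d^{o(1)}}$, because each gate within a score computation is a function of $d^{o(1)}$ bits. Proposition 2.4(a) gives smoothness.

**Type-I error.** Let $N_t$ count the passing candidates at level $t$. They carry distinct ordered tuples, so Lemma B.5 gives $\mathbb E_0N_t\le d^{F(t)+2\varepsilon+o(1)}$. Thus $N_T=0$ with probability $1-o(1)$. The second case has probability at most
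$$\sum_{t<T}\mathbb E_0N_t\cdot\lceil d^{2\varepsilon}\rceil/M\le d^{-\varepsilon+o(1)} .$$

**Type-II error.** With probability $1-o(1)$, all of $J_1,\dots,J_T$ meet their thresholds. Suppose that $J_{t-1}$ is stored, so that $J_t$ passes. The permutation at level $t$ is independent of the set of passing candidates.

If $N_t\le Md^{-\varepsilon}$, then with probability at least $1-d^{-\varepsilon}$ no other passing candidate shares the block of $J_t$, and $J_t$ is stored. Otherwise, the first $\lceil d^{2\varepsilon}\rceil$ registers are all vacant with probability at most $(1-d^{2\varepsilon}/M)^{N_t}\le e^{-d^\varepsilon}$. Induction over the $T$ levels shows that the test rejects with probability $1-o(1)$. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

(i) For fixed $\varepsilon>0$, (B.2) gives $\|g^{>d^\varepsilon}\|_2^2=O(d^{C-\varepsilon t})$ for every fixed $t$. Let $\varepsilon\to0$ and $\varepsilon t\to\infty$ sufficiently slowly.

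(ii) Fix $t$, $r\ge2$ and $\varepsilon>0$. Let $G(z)=g(X^z)$, and take norms over both $\mathbb P_0$ and uniform $z$. Put $\pi=d^{-\varepsilon}$. Define $Nv(z)=\mathbb E\,v(z\oplus e)$, where the $e_j$ are independent Bernoulli$(\pi)$ variables. The operator $N$ is a contraction on every $L^r$.

Let $\varrho_j$ be the likelihood ratio of Bernoulli$(1-\pi)$ to Bernoulli$(\pi)$, evaluated at $e_j$. Then
$$\partial_ANv(z)=\mathbb E\Big[v(z\oplus e)\prod_{j\in A}(\varrho_j-1)\Big].$$
The variables $\varrho_j-1$ are independent and centered, with variance $(1-2\pi)^2/(\pi(1-\pi))\le1/\pi$. Bessel's inequality gives the pointwise bound
$$\Gamma_t(Nv)^2\le\pi^{-t}N(v^2). \tag{C.1}$$

For a fixed integer $l$, write $G=Nv+G_0$, where
$$v=\sum_{i=0}^{l-1}(I-N)^iG,\qquad G_0=(I-N)^lG .$$
By (C.1), $\|\Gamma_t(Nv)\|_r\le\pi^{-t/2}2^l\|g\|_r$.

The function $z\mapsto(g-g^{>K})(X^z)$ has degree at most $K$. On Fourier degree $j$, the operator $I-N$ has eigenvalue $1-(1-2\pi)^j\le\min\{1,2\pi j\}$. Hence
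$$\|G_0\|_2\le(2\pi K)^l\|g\|_2+d^{-\omega(1)},\qquad \|G_0\|_{2r}\le2^l\|g\|_{2r} .$$
Interpolating between these bounds gives $\|G_0\|_r\le d^{-t}$ for a large enough constant $l$. The triangle inequality then gives $\|\Gamma_t(G_0)\|_r\le(2d)^t\|G_0\|_r\le2^t$.

By (B.11), $\|\Gamma_t(g)\|_r\le Md^{\varepsilon t/2+o(1)}$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### C.2 Proof of Lemma B.2

Put $c_A=\partial_Ag$. Introduce a variable $\eta_A\in\{0,1\}$ for each nonempty $A\subseteq U$, and expand $\chi(c_\varnothing+\sum_Ac_A\eta_A)$ as a multilinear polynomial in these variables. The coefficient of $\prod_{A\in\mathcal F}\eta_A$ is an iterated finite difference of $\chi$. Its magnitude is at most $\|\chi^{(|\mathcal F|)}\|_\infty\prod_{A\in\mathcal F}|c_A|$.

Substituting $\eta_A=\prod_{j\in A}z_j$ yields $\chi(g(X^z))$ for $z$ supported in $U$. The families that contribute to $\prod_{j\in U}z_j$ are exactly those with union $U$. This proves the first claim.

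There are at most $2^{2^T}$ such families, so Cauchy–Schwarz gives
$$\sum_UW_U(g)^2\le2^{2^T}\sum_{j=1}^{2^T}\Big(\sum_{t=1}^T\Gamma_t(g)^2\Big)^j .$$
The second claim follows from Lemma B.1(ii). ∎

### C.3 Proof of Lemma B.3

We have
$$M_m(z,v)=(1-m)^{-1/2}\exp\Big\{\frac{2\sqrt m\,zv-m(z^2+v^2)}{2(1-m)}\Big\},$$
so $|\log M_m|\le C\sqrt m\,(1+z^2+v^2)$ for $m\le1/2$. Under independent standard normals and for small $m$, it follows that $\|M_m-1\|_r=O(\sqrt m)$ and $\|1/M_m\|_r=O(1)$. Conditional Jensen transfers both bounds to $\ell_m$.

The event $|\ell_m-1|>s^{-1/4}$ therefore has probability $O(s^{-C})$ for every $C$. By Cauchy–Schwarz, it contributes $O(s^{-C})$ to the mean of any fixed power of $\ell_m$. Off this event,
$$\ell_m^{1+a}=1+(1+a)(\ell_m-1)+\Big(\frac{a(1+a)}2+O(s^{-1/4})\Big)(\ell_m-1)^2 .$$
Take expectations, using $\mathbb E_0\ell_m=1$ and (B.3). ∎

### C.4 Proof of Lemma B.4

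Let $p'=p/(p-1)$. We use the inequality of Ricard and Xu [19]: for $1<p\le2$,
$$\|f\|_p^2\ge(\mathbb Ef)^2+(p-1)\|f-\mathbb Ef\|_p^2. \tag{C.2}$$

Consider first two random variables whose joint law has density $\vartheta$ relative to the product $Q$ of their marginals. Put $\nu=\|\vartheta-1\|_{L^{p'}(Q)}$. Let $f$ and $f'$ be nonnegative functions of the first and second variable. Since $\vartheta-1$ integrates to zero in each variable, Hölder's inequality gives
$$\mathbb E[ff']\le\mathbb Ef\,\mathbb Ef'+\nu\,\|f-\mathbb Ef\|_p\,\|f'-\mathbb Ef'\|_p .$$
If $\nu\le p-1$, then (C.2) and Cauchy–Schwarz bound this by $\|f\|_p\|f'\|_p$. For any $\nu$, Hölder's inequality also gives $\mathbb E[ff']\le(1+\nu)\|f\|_p\|f'\|_p$. Hence
$$\mathbb E[ff']\le c\,\|f\|_p\|f'\|_p,\qquad c=1+\nu\,\mathbb 1\{\nu>p-1\}. \tag{C.3}$$
This bounds the norm of a conditional expectation operator from $L^p$ to $L^{p'}$. As $p\le p'$, Minkowski's integral inequality shows that such bounds multiply over independent pairs.

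Now put $U=A\cup B$ and $C=A\cap B$. Write $\ell_A$ for one factor of $L_A$, and similarly for the other sets. Under the law $L_U\mathbb P_0$, condition on $(y,\Xi,X,X'_C)$. The pairs $(X'_{i,A\setminus C},X'_{i,B\setminus C})$ are independent over $i$. Relative to the product of its marginals, each has density
$$\vartheta_i=\frac{\ell_U\ell_C}{\ell_A\ell_B}.$$
Making the two halves conditionally independent gives the law $\mathbb Q=(L_AL_B/L_C)\,\mathbb P_0$.

Let $\nu_i$ and $c_i$ be the conditional quantities in (C.3). They are functions of $(y_i,X'_{i,C})$, so they are i.i.d. Apply (C.3) conditionally, and then Hölder's inequality over the conditioning variables:
$$\mathbb E_0[L_Uff']\le\big(\mathbb E\,c_1^{p'}\big)^{n/p'}\big(\mathbb E_{\mathbb Q}(ff')^p\big)^{1/p} .$$

For fixed $r\ge p'$, Jensen's inequality, Hölder's inequality and Lemma B.3 give
$$\mathbb E\nu_1^r\le\mathbb E_{\mathbb Q}|\vartheta_1-1|^r=O(s^{-r/2}).$$
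Since $c_1^{p'}\le1+C_{p,r}\nu_1^r$, the first factor is at most $\exp\{O(ns^{-r/2})\}$. This is $d^{o(1)}$ once $r>2C_0$. ∎

### C.5 Proof of Lemma B.5

Fix $u\in\mathcal N$, and let $V$ be the second argument of $\psi$ for one sample. Under either hypothesis, $V$ is standard normal and $\|\zeta_k(Y)\|_r\le\|h_k\|_r$. Hölder's inequality gives $\|q\|_r=O(s^{-1/2})$ for every fixed $r$. Hence $\mathbb E|q-\psi|=O(s^{-C})$ for every $C$, and clipping changes the mean of the sum by $o(\log d)$.

Under $\mathbb P_0$, we have $\mathbb E_0q=0$ and $\mathbb E_0\psi^2\le\Phi(m)$. The summands are bounded by $s^{-1/4}=o(1)$. For $I>\varepsilon$, Bernstein's inequality shows that the sum reaches $(2I-2\varepsilon)\log d$ with probability at most
$$d^{-(I-\varepsilon)^2/I+o(1)}\le d^{-I+2\varepsilon+o(1)} .$$
For $I\le\varepsilon$ the last bound is trivial. A union bound over $\mathcal N$ proves the first claim.

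Under $\mathbb P_{\beta^*}$, we have $\|\beta^*_{J_t}\|_2^2\ge m$. The vector $\sqrt m\,\beta^*_{J_t}/\|\beta^*_{J_t}\|_2^2$ therefore lies in the unit ball. For the nearest $u\in\mathcal N$, the correlation of $V$ with $Z$ is $\varrho=\sqrt m+O(m)$. Since $V$ is independent of $Y$ given $Z$, and $\mathbb E[h_k(V)\mid Z]=\varrho^kh_k(Z)$,
$$n\,\mathbb E_{\beta^*}q=n\sum_{k\le k_0}\lambda_k^2(\varrho\sqrt m)^k=(2I+o(1))\log d .$$
Here we used $nm^{k_0+1}=o(\log d)$.

Splitting on the event $\ell_{\varrho^2}\le2$ and using Lemma B.3 gives
$$\mathbb E_{\beta^*}\psi^2=\mathbb E_0[\psi^2\ell_{\varrho^2}]\le2\Phi(m)+O(s^{-C}).$$
The sum thus has variance $O(\log d)$, and Chebyshev's inequality proves the second claim. ∎
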